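# On the Universality of Multiscale Langevin Dynamics for Private Convex Optimization with Public Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private empirical risk minimization (DP-ERM) and stochastic convex optimization (DP-SCO) when *every iterate* of the optimizer is published. The losses are convex and $\ell_2$-Lipschitz on $\mathbb R^p$, and need not be smooth. We show that a momentum method with correlated noise, which we call *multiscale Langevin dynamics*, attains the optimal excess risk up to polylogarithmic factors under both $\varepsilon$-DP and $(\varepsilon,\delta)$-DP (for $\varepsilon\le1$), with or without strong convexity. One run satisfies both guarantees for its whole trajectory, while its momentum buffers stay secret. For DP-SCO it makes a single pass and evaluates at most one subgradient per record. In contrast, methods that privatize each gradient query separately and add up the pure privacy costs have excess empirical risk $\widetilde\Omega(\sqrt{p/(\varepsilon n)})$ when $\varepsilon\le1$ and $p\le\varepsilon n\le p^2$, however many steps they take.

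## 1 Introduction

The optimal excess empirical risk for private Lipschitz convex optimization is of order $p/(\varepsilon n)$ under $\varepsilon$-DP, and roughly $\sqrt p/(\varepsilon n)$ under $(\varepsilon,\delta)$-DP (Bassily et al., 2014). For population risk one adds $1/\sqrt n$ (Bassily et al., 2019). Ganesh et al. (2022) obtained all of these rates from one process, Langevin diffusion, run in two different regimes. For $(\varepsilon,\delta)$-DP they stop it early and may publish its trajectory. For $\varepsilon$-DP they run it to stationarity and publish only the sample it ends at.

This leaves three questions. First, must the trajectory be hidden to obtain the pure rate? Bassily et al. (2014) already remarked that they could not reach that rate by gradient descent, and a server that sends models to its clients cannot hide them. Second, can one finite trajectory be near-optimal under both privacy notions? Third, can that trajectory be computed in one pass, without smoothness? We answer these questions up to polylogarithmic factors, for convex losses that are Lipschitz on all of $\mathbb R^p$.

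1. We give a subgradient method whose whole trajectory is $\varepsilon$-DP at privacy error $\widetilde O(p/(\varepsilon n))$. The same run has a near-optimal concentrated DP guarantee, and hence a near-optimal approximate DP guarantee.
2. For DP-SCO the method reads each record at most once, in every dimension. Its statistical error has no logarithmic factor.
3. We prove that step-by-step composition of pure mechanisms on gradients loses a polynomial factor.
4. We analyze correlated noise through conservation of volume, which takes the place of smoothness.

**Problem description:** Let $D=(d_1,\dots,d_n)$ with $n\ge2$. Two data sets are neighbors if they differ in one record. Let $\mathcal C\subset\mathbb R^p$ be closed and convex with diameter $r\in(0,\infty)$, and let $\Pi$ be the projection onto it. All norms are Euclidean.

Throughout, *each $\ell(\cdot;d)$ is convex and $L$-Lipschitz on $\mathbb R^p$*, and $\nabla\ell$ is a fixed measurable choice of subgradient. Every convex $L$-Lipschitz loss on $\mathcal C$ has such an extension, although evaluating it may take extra work.

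The objective is $F=\frac1n\sum_i\ell(\cdot;d_i)$ for ERM. For SCO it is $F=\mathbb E_{d\sim\mathcal D}\,\ell(\cdot;d)$, with $D\sim\mathcal D^n$. The excess risk of an output $\theta^{\sf priv}\in\mathcal C$ is $\mathbb EF(\theta^{\sf priv})-\min_{\mathcal C}F$. The *trajectory* consists of the output and all points at which subgradients are evaluated. Those points may lie outside $\mathcal C$.

> **Multiscale Langevin dynamics (MLD).** An epoch has $N=2^J$ steps and momentum buffers $u_0,\dots,u_J$. Buffer $u_k$ is overwritten with fresh noise every $N2^{-k}$ steps. With fixed weights $c_k$ and a subgradient $g_t$ at $\theta_t$,
> $$\theta_t=\theta_{t-1}+\eta\sum_kc_ku_k,\qquad\text{then}\qquad u_k\leftarrow u_k-c_kg_t\ \text{ for all }k.\tag{1}$$

Algorithm 1 in Appendix B gives the details.

### 1.1 Our Results and Techniques: Conceptual Contributions

**One trajectory for both privacy notions:** MLD has one noise parameter $\lambda$. Write $\bar p=p+\log n$.

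**Theorem 1.1** (Simplified version of Theorems C.1 and E.1). *Suppose the losses are convex and $L$-Lipschitz on $\mathbb R^p$. For every $\lambda>0$, the trajectory of one-pass MLD is both $\varepsilon$-DP and $\rho$-zCDP, with*
$$\varepsilon=O\Big(\frac{\bar p\log^3n}{\lambda n}\Big),\qquad\sqrt\rho=O\Big(\frac{\sqrt{\bar p}\,\log^{5/2}n}{\lambda n}\Big).$$
*Its excess population risk is $O(Lr(n^{-1/2}+\lambda))$. If $F$ is $m$-strongly convex on $\mathcal C$, another step size gives $O(\frac{L^2}m(n^{-1}+\lambda^2))$.*

The method stores $O(\log n)$ vectors and uses $O(1)$ projections per step. With full gradients it also solves DP-ERM.

| | Assumption | $\varepsilon$-DP | $(\varepsilon,\delta)$-DP | Data access |
|---|---|---|---|---|
| ERM | Convex | $\lambda_0$ | $\lambda_\delta$ | $\le n^2$ full gradients |
| | $m$-SC | $\lambda_0^2/m$ | $\lambda_\delta^2/m$ | $\le n^2$ full gradients |
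| SCO | Convex | $n^{-1/2}+\lambda_0$ | $n^{-1/2}+\lambda_\delta$ | one pass |
| | $m$-SC | $(n^{-1}+\lambda_0^2)/m$ | $(n^{-1}+\lambda_\delta^2)/m$ | one pass |

Table 1: Excess risk of MLD with a private trajectory, up to universal constants, for $L=r=1$, $\varepsilon\le1$ and $\delta\le1/2$. "$m$-SC" means that $F$ is $m$-strongly convex on $\mathcal C$, and
$$\lambda_0=\frac{\bar p\log^3n}{\varepsilon n},\qquad\lambda_\delta=\frac{\sqrt{\bar p\log(1/\delta)}\,\log^{5/2}n}{\varepsilon n}.$$

Whenever these bounds are nontrivial, they match the known lower bounds up to powers of $\log n$ and $\log(1/\delta)$, taking $\delta=o(1/n)$ in the approximate case (Bassily et al., 2014; 2019; Ganesh et al., 2022). Those lower bounds require only the output to be private.

**Privatizing each step separately is not enough:** Call an algorithm *stepwise $\varepsilon$-private* if it sees the data only through $\varepsilon_t$-DP mechanisms, each applied to the losses and subgradients at a single point, with $\sum_t\varepsilon_t\le\varepsilon$.

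**Theorem 1.2** (Simplified version of Theorem F.1). *Let $p$ be sufficiently large, $\varepsilon\le1$ and $p\le\varepsilon n\le p^2$. For $1$-Lipschitz convex losses on the unit ball, every stepwise $\varepsilon$-private algorithm has worst-case excess empirical risk $\Omega\big(\sqrt{p/(\varepsilon n\log p)}\big)$.*

Thus correlated noise improves the pure DP rate polynomially over such methods, even when gradient evaluations are free.

### 1.2 Our Results and Techniques: Technical Contributions

**Privacy of the trajectory (Appendix C):** Regrouping the terms of (1) shows that the iterates depend only on noisy sums of gradients over dyadic time intervals. Each gradient enters $O(\log n)$ sums. The noise is Gaussian inside a ball and has exponential tails outside it, which gives both privacy guarantees.

**A second law for non-smooth losses (Appendix D.1):** Let $s$ be the typical norm of the noise, and consider the energy $F(\theta)+\frac\eta2\sum_k\|u_k\|^2$. By convexity, (1) increases its expectation by only $O(\eta L^2)$. The difficulty lies in the roughly $2N$ resets, each of which inserts energy $\eta s^2$.

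The map from the initial point and the inserted noise to the final point and the discarded buffers preserves volume. The discarded buffers therefore carry away almost all of the inserted entropy, and so almost all of the inserted energy. The net heating over an epoch is of order $\eta s^2\log N$.

**From dissipation to excess risk (Appendix D.2):** If a dyadic sum of gradients is much longer than the noise, then a discarded buffer removes extra energy and the final point improves. Otherwise all partial sums are short, and so is the path. Summation by parts then shows that the average iterate is nearly optimal. A convex combination of the two points makes progress in either case.

**Lower bound (Appendix F):** On a maximum of random linear functions, a query returns only one of the pieces. We reveal a little extra information so that the pieces remain independent given the transcript. Learning their average then requires learning them individually.

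### 1.3 Related Works

**Comparison to Ganesh et al. (2022); Gopi et al. (2022):** These works use Gibbs sampling, and the first also bounds the Rényi divergence between diffusion trajectories. We obtain near-optimal pure DP for a finite trajectory. Our privacy terms have more logarithmic factors than theirs, and we do not treat non-convex losses.

**Comparison to Kairouz et al. (2021); Zhang et al. (2022); Choquette-Choo et al. (2025):** These are the closest algorithms. They apply tree aggregation (Dwork et al., 2010; Chan et al., 2011) in one pass and have private iterates. For non-smooth losses, DP-FTRL (Kairouz et al., 2021) has privacy error $\widetilde O(p^{1/4}/\sqrt{\varepsilon n})$ under approximate DP, the square root of the optimal value. The other two reach near-optimal rates by aggregating gradient differences, which requires smoothness.

**Comparison to Feldman et al. (2020); Kulkarni et al. (2021); Carmon et al. (2023):** The first gives linear-time DP-SCO for smooth losses. For non-smooth losses, the second uses subquadratically many gradients, and the third uses nearly linearly many when $p\lesssim\varepsilon^2n$. We know of no published one-pass method with near-optimal rates for general non-smooth losses in all dimensions.

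**Comparison to Menart & Nikolov (2025):** They prove dimension-dependent running time lower bounds for optimizers that receive separately privatized, or information-limited, messages about minibatches. MLD is outside that model because its buffers persist between queries. Theorem 1.2 follows their idea of counting the information conveyed about the pieces of a maximum, and bounds the pure DP risk for any number of queries.

### 1.4 Future Directions

We have not optimized constants, and we do not know whether a public trajectory must cost a logarithmic factor. It would also be useful to keep all queries inside $\mathcal C$, and to extend the volume argument to the matrix factorization mechanisms used in practice.

## A Other Related Work

Several ingredients come from physics and non-private optimization. Resampling momentum is the thermostat of Andersen (1980). Combining it with a volume-preserving integrator underlies Hamiltonian Monte Carlo (Duane et al., 1987), and our identity (5) is of the type found by Jarzynski (1997). Lucas et al. (2019) combine momentum buffers with different damping rates, and Fu & Wibisono (2025) study optimization with velocity resets.

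In privacy, scalar Huber noise appears in Gowtham et al. (2022). Choquette-Choo et al. (2024) prove that correlated noise helps in linear regression. Lowy (2026) obtains near-optimal pure DP rates for a private output, including for heavy-tailed gradients.

## B Notation and Preliminaries

**Privacy.** For $\alpha>1$, let $R_\alpha(P,Q)=\frac1{\alpha-1}\ln\int P^\alpha Q^{1-\alpha}$. A mechanism with laws $P,Q$ on neighboring data sets is $(\varepsilon,\delta)$-DP if always $P(E)\le e^\varepsilon Q(E)+\delta$, and $\varepsilon$-DP if this holds with $\delta=0$. It is $\rho$-zCDP if always $R_\alpha(P,Q)\le\alpha\rho$.

**Fact B.1** (Bun & Steinke, 2016; Mironov, 2017). *(i) If the $i$-th conditional laws of two random sequences have $R_\alpha\le a_i$ for every common history, then their joint laws have $R_\alpha\le\sum_ia_i$. (ii) $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.*

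**Parameters.** Given a step budget $T\ge2$ and $\lambda>0$, set
$$H=1+\log_2T,\qquad\Lambda=2\sqrt p+\sqrt{2\ln T},\qquad s=\frac{\lambda LT}{H^{3/2}},\qquad\sigma=\frac s\Lambda,$$
$$c_k=(2^{-k/2}+1/H)^{1/2},\qquad\gamma=2^{-11},\qquad K=5/\gamma,\qquad Y_N=s^2H^3+NL^2.$$
Note that $\sigma\sqrt p\le s/2$. Whenever $2^J\le T$,
$$\sum_{k=0}^Jc_k^2\le5,\qquad c_k^{-1}\le\min\{\sqrt H,\,2^{k/4}\}.\tag{2}$$
The step size in an epoch of length $N$ is $\eta_N=r/(N\sqrt{Y_N})$ in the convex case, and $\eta_N=4/(mN^2)$ in the strongly convex case.

**The noise.** Let $\nu$ be the density proportional to $e^{-\psi(x)/\sigma^2}$, where
$$\psi(x)=\tfrac12\|x\|^2-\tfrac12(\|x\|-s)_+^2.$$

**Lemma B.2.** *Let $\xi\sim\nu$ and $x,b\in\mathbb R^p$. Then:*

1. $|\ln\nu(x+b)-\ln\nu(x)|\le s\|b\|/\sigma^2$.
2. $R_\alpha(\nu,\nu(\cdot+b))\le\alpha\|b\|^2/(2\sigma^2)$.
3. $\mathbb E(\|\xi\|-s)_+^2\le s^2/(2T)$. *In particular,* $\mathbb E\|\xi\|^2\le4s^2$.

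*Proof.* The gradient of $\psi$ is the projection onto the ball of radius $s$, which gives (1).

The function $\frac12\|x\|^2-\psi(x)$ is convex, and $x$ is the average of $x+b$ and $x-(\alpha-1)b$ with weights $1-1/\alpha$ and $1/\alpha$. Hence
$$(\alpha-1)\psi(x+b)-\alpha\psi(x)\le-\psi(x-(\alpha-1)b)+\tfrac12\alpha(\alpha-1)\|b\|^2.$$
Divide by $\sigma^2$, exponentiate and integrate to get (2).

For (3), rescale so that $\sigma=1$ and $s=\Lambda$. Let $\chi$ be the density of the norm of a standard Gaussian vector $G$. The normalizing constant of $\nu$ is at least $(2\pi)^{p/2}$, and $\Lambda^2\ge4p$. So for $y\ge0$, the density of $\|\xi\|$ at $\Lambda+y$ is at most
$$\chi(\Lambda)(1+y/\Lambda)^{p-1}e^{-\Lambda y}\le\chi(\Lambda)e^{-\Lambda y/2}.$$
Since $\chi$ decreases on $[\Lambda-1,\Lambda]$, Gaussian concentration gives
$$\chi(\Lambda)\le\Pr[\|G\|\ge\sqrt p+\sqrt{2\ln T}]\le1/T.$$
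The expectation is therefore at most $16/(\Lambda^3T)\le\Lambda^2/(2T)$, as $\Lambda\ge2$. $\square$

**Dyadic blocks.** In an epoch of length $N=2^J$, the blocks of depth $k\in\{0,\dots,J\}$ are the $2^k$ consecutive intervals of length $N2^{-k}$ that partition $\{1,\dots,N\}$. They form a binary tree with $2N-1$ nodes. We write $B_k(t)$ for the block of depth $k$ containing $t$, and $B'$ for the sibling of $B$.

**The algorithm.** In *one-pass mode*, $T=n$ and each step uses $\nabla\ell(\cdot;d_i)$ for the next unread record. In *full-batch mode*, $T$ is arbitrary and each step uses $\frac1n\sum_i\nabla\ell(\cdot;d_i)$. Let $\mathbf n(\theta)$ be the unit vector along $\theta-\Pi\theta$, or zero if $\theta\in\mathcal C$. It is a subgradient of $\operatorname{dist}(\cdot,\mathcal C)$.

---

**Algorithm 1** Multiscale Langevin dynamics

Start from a data-independent $z\in\mathcal C$. For $N=1,2,4,\dots$, as long as $K(2N-1)\le T$, run the following epoch $K$ times with $\eta=\eta_N$ and $J=\log_2N$. Then output $z$.

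1. Draw $\theta_0\sim\mathcal N(z,\eta^2\sigma^2\mathbb I)$.
2. For $t=1,\dots,N$:
   - **Reset.** For each $k\le J$ such that $B_k(t)$ begins at $t$, draw a fresh $\xi_{B_k(t)}\sim\nu$ and set $u_k\leftarrow\xi_{B_k(t)}$.
   - **Move.** Set $v_t=\sum_{k=0}^Jc_ku_k$ and $\theta_t=\theta_{t-1}+\eta v_t$.
   - **Kick.** Let $g_t$ be the data subgradient at $\theta_t$ plus $L\mathbf n(\theta_t)$. Set $u_k\leftarrow u_k-c_kg_t$ for all $k$.
3. Set $z\leftarrow\Pi\big((1-\gamma)\theta_N+\frac\gamma N\sum_{t=1}^N\theta_t\big)$.

---

There are at most $T$ steps in total, and $\|g_t\|\le2L$. Put $S_B=\sum_{t\in B}g_t$. Then
$$v_t=\sum_kc_k\xi_{B_k(t)}-\sum_kc_k^2P_{k,t},\qquad P_{k,t}=\sum_{\substack{i\in B_k(t)\\i<t}}g_i=\sum_{\substack{j>k\\B_j(t)\text{ a right child}}}S_{B_j(t)'}.\tag{3}$$

## C Pure and Rényi Privacy of the Trajectory

This section uses only the bound $\|\nabla\ell\|\le L$.

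**Theorem C.1.** *In either mode, the joint law of all iterates and the output of Algorithm 1 is $\varepsilon$-DP and $\rho$-zCDP, with*
$$\varepsilon=\frac{10H^3\Lambda^2}{\lambda n},\qquad\rho=\frac{50H^5\Lambda^2}{\lambda^2n^2}.$$

The idea is to let the noise drawn at the start of a right child mask the gradient sum of its left sibling.

*Proof.* Let $\kappa_j=c_j^{-1}\sum_{k<j}c_k^2$, which is at most $5\sqrt H$ by (2). For a right child $B$ of depth $j$, put $y_B=\xi_B-\kappa_jS_{B'}$. For every other block, put $y_B=\xi_B$. By (3),
$$v_t=\sum_jc_jy_{B_j(t)}.$$

Consider the transcript that lists, epoch by epoch, $\theta_0$ and then the $y_B$ in order of their starting times. It determines all iterates and the output. The conditional law of each $\theta_0$ does not depend on the data. When $y_B$ is released for a right child $B$, the iterates in $B'$ are already determined. So the conditional law of every $y_B$ is a translate of $\nu$.

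Fix two neighboring data sets and a common history. Their subgradients at step $t$ differ by at most a deterministic number $\Delta_t$. In one-pass mode, $\Delta_t$ is $2L$ at the step that reads the changed record and zero elsewhere. In full-batch mode, $\Delta_t=2L/n$. In both modes the sum over all steps of all epochs is at most $\Delta=2LT/n$.

The two translates for $y_B$ thus differ by at most $b_B=5\sqrt H\sum_{t\in B'}\Delta_t$ for a right child, and by $b_B=0$ otherwise. At each of the at most $H$ depths, the $b_B$ sum to at most $5\sqrt H\Delta$ over all epochs. Hence
$$\sum_Bb_B\le5H^{3/2}\Delta,\qquad\sum_Bb_B^2\le25H^2\Delta^2.$$
By Lemma B.2(1), the log-ratio of the two transcript densities is at most $5H^{3/2}\Delta s/\sigma^2=\varepsilon$. By Lemma B.2(2) and Fact B.1(i), their Rényi divergence is at most $25\alpha H^2\Delta^2/(2\sigma^2)=\alpha\rho$. $\square$

## D MLD as a Thermostat: Analysis of One Epoch

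Let $F$ be the population loss in one-pass mode and the empirical loss in full-batch mode. Let $\theta^*$ minimize $F$ on $\mathcal C$, and define
$$V(\theta)=F(\theta)-F(\theta^*)+L\operatorname{dist}(\theta,\mathcal C).$$
This function is convex and $2L$-Lipschitz, and $V(\theta)\ge V(\Pi\theta)\ge0=V(\theta^*)$.

Fix an epoch and condition on all earlier ones. Its starting point $z\in\mathcal C$ is then fixed. Given everything before the kick at step $t$, the mean of $g_t$ is a subgradient of $V$ at $\theta_t$. All vectors below have finite second moments, because the $g_t$ are bounded.

Write $Y=Y_N$. The buffer of a block $B$ of depth $k$ ends with the value $w_B=\xi_B-c_kS_B$. Define the *dissipation*
$$W=\sum_B\mathbb E(\|w_B\|-s)_+^2.$$
The noises are independent and centered, so Lemma B.2(3) and (2) give
$$\sum_B\mathbb E(\|\xi_B\|-s)_+^2\le s^2,\qquad\mathbb E\Big\|\sum_kc_k\xi_{B_k(t)}\Big\|^2\le(5s)^2.\tag{4}$$

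### D.1 Bound for the Final Point

**Lemma D.1.** $\ \mathbb EV(\theta_N)+\frac\eta2W\le V(z)+17\eta Y.$

We bound $\sum_B\frac12\|w_B\|^2$ from above using energy, and $\sum_B\psi(w_B)$ from below using volume. The expected difference of these two sums is $W/2$.

*Proof.* **Energy.** The kick at step $t$ changes $\frac12\sum_k\|u_k\|^2$ by
$$-\langle g_t,v_t\rangle+\tfrac12\|g_t\|^2\sum_kc_k^2\le-\langle g_t,v_t\rangle+10L^2.$$
Convexity gives $\mathbb E[V(\theta_t)-V(\theta_{t-1})]\le\eta\,\mathbb E\langle g_t,v_t\rangle$. Also $\mathbb EV(\theta_0)\le V(z)+2L\eta\sigma\sqrt p\le V(z)+\eta Y$. Summing over $t$, and telescoping within each block, we get
$$\mathbb EV(\theta_N)+\frac\eta2\sum_B\mathbb E\big[\|w_B\|^2-\|\xi_B\|^2\big]\le V(z)+11\eta Y.\tag{$*$}$$

**Volume.** Fix the records used in this epoch, which are independent of its noise. Give each block its own register, holding $\xi_B$ at the start and $w_B$ at the end. A move translates $\theta$ by a function of the registers. A kick translates some registers by a measurable function of $\theta$. Each of these maps is a measurable bijection, and preserves Lebesgue measure by Fubini's theorem. The same is then true of their composition
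$$(\theta_0,(\xi_B)_B)\longmapsto(\theta_N,(w_B)_B).$$

Let $\varphi$ be the density of $\theta_0$. For any positive probability density $q$, a change of variables gives
$$\mathbb E\,\frac{q(\theta_N)\prod_B\nu(w_B)}{\varphi(\theta_0)\prod_B\nu(\xi_B)}=1.\tag{5}$$
This remains true after averaging over the records.

By (3) and (4), $(\mathbb E\|v_t\|^2)^{1/2}\le5s+10NL$. Therefore
$$(\mathbb E\|\theta_N-z\|^2)^{1/2}\le10\eta N^2(s+L)=:\tau\sqrt p.$$
Take $q=\mathcal N(z,\tau^2\mathbb I)$. Then $\mathbb E\ln\varphi(\theta_0)-\mathbb E\ln q(\theta_N)\le p\ln(\tau/(\eta\sigma))$. Applying Jensen's inequality to (5), with $a=\sigma\sqrt p\le s$, gives
$$\sum_B\mathbb E[\psi(\xi_B)-\psi(w_B)]\le a^2\ln\frac{10N^2(s+L)}a\le3Hs^2+s(s+L)\le5Y.\tag{$**$}$$
Here we used $\ln(10N^2)\le3H$ and $\ln x\le x$.

Add $\eta$ times $(**)$ to $(*)$. Since $\frac12\|x\|^2-\psi(x)=\frac12(\|x\|-s)_+^2$, the result is
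$$\mathbb EV(\theta_N)+\frac\eta2W\le V(z)+16\eta Y+\frac\eta2\sum_B\mathbb E(\|\xi_B\|-s)_+^2.$$
The lemma follows from (4). $\square$

### D.2 Bound for the Average Iterate

**Lemma D.2.** $\ \displaystyle\frac1N\sum_{t=1}^N\mathbb EV(\theta_t)\le1000\,\eta(W+Y)+\frac{\|z-\theta^*\|^2}{\eta N^2}.$

The dissipation controls every dyadic sum of gradients. Through them it controls both the velocity and the remaining partial sums.

*Proof.* Let $M=\sqrt W+\sqrt Y$, so that $M\ge sH^{3/2}$ and $M\ge L$. Put
$$a_B=(\|w_B\|-s)_++(\|\xi_B\|-s)_+.$$
Minkowski's inequality and (4) give $\sum_B\mathbb Ea_B^2\le M^2$. For a block of depth $k$,
$$c_k\|S_B\|=\|\xi_B-w_B\|\le2s+a_B.\tag{6}$$

For a random sequence $(X_t)$, write $\|X\|_*=(\frac1N\sum_t\mathbb E\|X_t\|^2)^{1/2}$. Let $U_t=\sum_{k=1}^J\|S_{B_k(t)'}\|$. Each block of depth $k$ occurs as $B_k(t)'$ for a fraction $2^{-k}$ of the times $t$. So (2) and (6) imply
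$$\|U\|_*\le\sum_{k=1}^Jc_k^{-1}(2s+2^{-k/2}M)\le2sH^{3/2}+M\sum_{k\ge1}2^{-k/4}\le8M.$$

By (3), $\|P_{k,t}\|\le U_t$. With (4), this gives $\|v\|_*\le5s+40M\le45M$.

Let $Q_t=\sum_{i\ge t}g_i$. The interval $\{t+1,\dots,N\}$ is a disjoint union of siblings $B_k(t)'$, so $\|Q_t\|\le2L+U_t$ and $\|Q\|_*\le10M$. Also, (6) at the root gives $(\mathbb E\|Q_1\|^2)^{1/2}\le3M$.

Now use convexity, the identity $\theta_t=\theta_0+\eta\sum_{i\le t}v_i$, and the Cauchy–Schwarz inequality:
$$\begin{aligned}\frac1N\sum_t\mathbb EV(\theta_t)&\le\frac1N\sum_t\mathbb E\langle g_t,\theta_t-\theta^*\rangle\\&=\frac1N\mathbb E\langle Q_1,\theta_0-\theta^*\rangle+\frac\eta N\sum_t\mathbb E\langle Q_t,v_t\rangle\\&\le\frac{3M}N\big(\|z-\theta^*\|+\eta M\big)+450\,\eta M^2\\&\le\frac{\|z-\theta^*\|^2}{\eta N^2}+456\,\eta M^2.\end{aligned}$$
Finally, $M^2\le2(W+Y)$. $\square$

**Corollary D.3.** *The point $z^+$ produced by the epoch satisfies*
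$$\mathbb EV(z^+)\le(1-\gamma)V(z)+18\eta Y+\frac{\gamma\|z-\theta^*\|^2}{\eta N^2}.$$

*Proof.* The function $V$ is convex and does not increase under $\Pi$. Combine Lemmas D.1 and D.2 with weights $1-\gamma$ and $\gamma$. The coefficient of $\eta W$ is $1000\gamma-(1-\gamma)/2$, which is negative. $\square$

## E DP-ERM and DP-SCO Bounds for Convex and Strongly Convex Losses

**Theorem E.1.** *Let the losses be convex and $L$-Lipschitz on $\mathbb R^p$, and let $F$ be as in Appendix D. The output of Algorithm 1 has excess risk*
$$O\big(Lr(T^{-1/2}+\lambda)\big).$$
*If $F$ is $m$-strongly convex on $\mathcal C$ and the corresponding step size is used, the excess risk is*
$$O\Big(\frac{L^2}m(T^{-1}+\lambda^2)\Big).$$

Each epoch contracts the error up to an additive term, and doubling the epoch length shrinks that term.

*Proof.* Let $e_N=\eta_NY_N$. In the convex case, $e_N=r\sqrt{Y_N}/N$ and $\|z-\theta^*\|^2/(\eta_NN^2)\le e_N$. In the strongly convex case, $e_N=4Y_N/(mN^2)$ and
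$$\frac{\|z-\theta^*\|^2}{\eta_NN^2}=\frac m4\|z-\theta^*\|^2\le\frac12V(z).$$
In both cases Corollary D.3 gives
$$\mathbb EV(z^+)\le(1-\gamma/2)V(z)+19e_N.$$
Since $(1-\gamma/2)^K\le1/8$, the $K$ epochs of length $N$ turn an expected error $\mathcal E$ into at most $\mathcal E/8+38e_N/\gamma$.

The initial error is at most $Lr$ in the convex case and $2L^2/m$ in the strongly convex case, and so is at most $e_1$. Moreover $e_{N/2}\le4e_N$. By induction, the expected error after the epochs of length $N$ is at most $76e_N/\gamma$.

If $T\ge K$, the last length satisfies $N>T/(4K)$ and $Y_N\le L^2(\lambda^2T^2+T)$, which gives both bounds. If $T<K$, the bounds on the initial error suffice, because $K$ is a universal constant. $\square$

*Proof of Theorem 1.1 and Table 1.* Use one-pass mode for SCO, and full-batch mode with $T=n^2$ for ERM. In both modes $H=O(\log n)$ and $\Lambda^2=O(\bar p)$. Theorems C.1 and E.1 then give Theorem 1.1.

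For $\varepsilon$-DP, take $\lambda=10H^3\Lambda^2/(\varepsilon n)=O(\lambda_0)$. For $(\varepsilon,\delta)$-DP with $\varepsilon\le1$ and $\delta\le1/2$, Fact B.1(ii) shows that $\rho=\varepsilon^2/(9\ln(1/\delta))$ suffices. This corresponds to $\lambda=O(\lambda_\delta)$. For ERM, both choices satisfy $\lambda\ge1/n=T^{-1/2}$, so the optimization error is absorbed. $\square$

## F Lower Bound for Stepwise Private Algorithms under $\varepsilon$-DP

A *stepwise $\varepsilon$-private* algorithm runs for an arbitrary finite number of rounds. In round $t$, it uses its coins and the earlier messages to choose a point $\theta_t\in\mathbb R^p$, a budget $\varepsilon_t$, and an $\varepsilon_t$-DP mechanism on lists of $n$ entries. The next message is the output of this mechanism on
$$\big(\ell(\theta_t;d_i),\nabla\ell(\theta_t;d_i)\big)_{i\le n}.$$
We require $\sum_t\varepsilon_t\le\varepsilon$ on every run. The final output depends only on the messages and the coins.

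The mechanisms may subsample, clip, and use any noise distribution. The definition does not cover privacy proofs that rely on hiding the iterates.

**Theorem F.1.** *There are universal constants $c,p_0>0$ such that the following holds for $p\ge p_0$ and $\varepsilon\le1$. Let $\mathcal C$ be the unit ball. There is a family of convex $1$-Lipschitz losses on which every stepwise $\varepsilon$-private algorithm has worst-case excess empirical risk at least*
$$c\min\Big\{1,\ \sqrt{\frac p{\varepsilon n\ln p}},\ \frac{p^{3/2}}{\varepsilon n\ln p}\Big\}.$$

Let $X_1,\dots,X_k$ be independent and uniform on $\{\pm p^{-1/2}\}^p$, with $k\le p$. Let $n'$ records have the loss $f(\theta)=\max_j\langle X_j,\theta\rangle$, and let the other records have zero loss. The subgradient of $f$ is $X_j$ for the largest maximizing index $j$, which we call the *winner*.

**Lemma F.2.** *The algorithm's coins and messages can be extended to a transcript $Z$ such that $X_1,\dots,X_k$ are independent given $Z$, and $I(X;Z)\le C\varepsilon n'\ln p$ for a universal $C$.*

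*Proof.* We extend the transcript so that the posterior is always a product.

**Revealing the winner.** Order the keys $(\langle X_j,\theta_t\rangle,j)$ lexicographically. Let $\tau$ be a median of the largest key under the current posterior. Reveal, for each key, whether it is below, equal to, or above $\tau$. The posterior remains a product.

Let $q_j$ be the probability that key $j$ is above $\tau$. Since $\prod_j(1-q_j)\ge1/2$, we have $\sum_jq_j\le\ln2$. Only one index can have a key equal to $\tau$. So the revealed information has entropy at most
$$\sum_jq_j\ln(e/q_j)+\ln2\le\ln(2ek).$$
The largest key is at least $\tau$ with probability at least $1/2$. Two or more keys exceed $\tau$ with probability at most $(\ln2)^2/2<1/4$. Hence the winner is identified with probability at least $1/4$. Repeating until this happens reveals at most $4\ln(2ek)$ nats in expectation.

**One round.** Let $b=\varepsilon_tn'$. Let $P_X$ be the law of the message, and $P_0$ its law on the all-zero list. Group privacy gives $e^{-b}P_0\le P_X\le e^bP_0$. We can therefore write
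$$P_X=e^{-b}P_0+(1-e^{-b})P'_X,\qquad P'_X\le(1+e^b)P_0.$$
Toss a coin and record it in $Z$. With probability $e^{-b}$, draw the message from $P_0$. Otherwise reveal the winner $j$ as above, and draw the message from $P'_X$. This law depends only on $X_j$, so the posterior remains a product. The message then reveals at most $\ln(1+e^b)\le b+1$ nats.

The round thus contributes at most
$$(1-e^{-b})\big(b+1+4\ln(2ek)\big)\le b\big(2+4\ln(2ek)\big)$$
to the mutual information. Sum over the rounds using the chain rule. $\square$

*Proof of Theorem F.1.* Let $\mu_j=\mathbb E[X_j\mid Z]$. For $i\ne j$, conditional independence gives $\mathbb E\langle\mu_i,\mu_j\rangle=\mathbb E\langle X_i,X_j\rangle=0$. Applying Pinsker's inequality to each of the $pk$ independent signs gives
$$\mathbb E\Big\|\sum_j\mu_j\Big\|^2=\sum_j\mathbb E\|\mu_j\|^2\le\frac2pI(X;Z).$$
If $I(X;Z)\le pk/128$, it follows that
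$$\mathbb Ef(\theta^{\sf priv})\ge\frac1k\,\mathbb E\Big\langle\sum_j\mu_j,\theta^{\sf priv}\Big\rangle\ge-\frac1{8\sqrt k}.$$

A $p\times k$ matrix of independent uniform signs has smallest singular value at least $\sqrt p-C'(\sqrt k+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). So there is a universal $c_0\in(0,1)$ such that, for $k\le c_0p$, the matrix $[X_1\cdots X_k]$ has smallest singular value at least $1/2$ with probability at least $1/2$. By the minimax theorem,
$$\min_{\mathcal C}f=-\operatorname{dist}(0,\operatorname{conv}\{X_j\}).$$
This is never positive, and is at most $-1/(2\sqrt k)$ on that event. Hence, if $I(X;Z)\le pk/128$, the excess empirical risk averaged over $X$ is at least $n'/(8n\sqrt k)$.

Finally, choose
$$x=\frac{128C\varepsilon n\ln p}p,\qquad k=\min\{\lceil x\rceil,\lfloor c_0p\rfloor\},\qquad n'=\min\{n,\lfloor nk/x\rfloor\}.$$
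Lemma F.2 then gives $I(X;Z)\le pk/128$. For $p\ge p_0$ and $\varepsilon\le1$ we have $n/x\ge1$, so $n'\ge\frac n2\min\{1,k/x\}$. The risk is therefore at least
$$\frac1{16}\min\Big\{\frac1{\sqrt k},\frac{\sqrt k}x\Big\}=\Omega\Big(\min\Big\{1,\frac1{\sqrt x},\frac{\sqrt p}x\Big\}\Big),$$
which is the stated bound. $\square$
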